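# Memory versus Index: Which Saddle Points AdaGrad-Type Methods Avoid

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent with short steps avoids strict saddle points from almost every initial point. We determine how much of this property survives when the step depends on accumulated gradients. We consider all deterministic methods on $\mathbb R^d$ with a fixed real-analytic update rule and $m$ accumulators that do not decay.

For $C^2$ objectives and short steps, consider the initial points from which the accumulators converge and the iterates converge to a saddle with at least $k$ negative Hessian eigenvalues. These points form a set of Hausdorff dimension at most $d-k+m$. Our main result is a converse that holds for every method in the class. Let $r\le m$ be the rank with which past gradients influence future steps. For each $1\le k\le d-1$, there is a $C^\infty$ objective with arbitrarily small Hessian on which a nondegenerate saddle of index $k$ attracts a manifold of initial points of dimension $\min\{d,d-k+r\}$.

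Consequently, short-step AdaGrad with $m$ blocks avoids index-$k$ saddles on all objectives if and only if $k>m$. Diagonal AdaGrad, full-matrix AdaGrad and Shampoo can be trapped at every index from $1$ to $d-1$. For $d\ge2$, no method in the class that uses its memory avoids all strict saddles. On real-analytic objectives, short-step block AdaGrad also avoids Morse–Bott saddles of the borderline index $k=m$.

## 1 Introduction

Adaptive gradient methods keep a summary of the gradients they have seen and use it to shape the next step. The AdaGrad family [6, 14] offers summaries of many sizes. The norm version stores one number, a layer-wise version stores one per layer, and the diagonal version stores one per coordinate. The full-matrix version and Shampoo [8] store more still. The size of the summary is usually seen as a trade-off between cost and conditioning.

In non-convex problems, one also needs to know which critical points a method can reach. For gradient descent with short steps, the initial points attracted to a saddle with $k$ directions of negative curvature form a set of codimension at least $k$. Random initialization therefore avoids all strict saddles [13].

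Antonakopoulos, Mertikopoulos, Piliouras and Wang [1] asked whether the same holds for AdaGrad. They showed that its preconditioner converges, and they stated an avoidance theorem for the norm, diagonal and full-matrix versions. Their argument fixes the sequence of preconditioners and builds a stable manifold for that sequence. However, the sequence varies with the initial point, and an uncountable union of such manifolds need not be null. This leads to a broader question:

*Which saddle points does a method with memory avoid?*

We show that, in the worst case, **each number that a method remembers and uses removes exactly one unit of codimension**. The statement concerns the accumulator methods of Section 2.2, whose update rules are analytic and time-independent and whose memory is unchanged by a zero gradient.

- A short-step method with $m$ accumulators avoids every saddle of index greater than $m$, on every $C^2$ objective, along runs whose accumulators converge (Theorem 1). For block AdaGrad, this convergence is automatic.
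- Every method of memory rank $r$ can be trapped from an open set by a nondegenerate saddle of any index $1\le k\le\min\{r,d-1\}$. The objective is $C^\infty$, and its smoothness constant is as small as desired (Theorem 2).
- On real-analytic objectives, AdaGrad with $m$ blocks avoids saddles of index greater than $m$ at every learning rate. With short steps it also avoids Morse–Bott saddles of index $m$ (Theorem 3).

In particular, the avoidance theorem of [1] fails for smooth objectives, and no other accumulator rule that uses its memory can satisfy it. For the norm version with short steps, it does hold at all saddles of index at least two, and at all Morse–Bott saddles of analytic objectives.

**Related work.** Avoidance under predetermined step-size sequences is studied in [16, 18]. Muşat and Boumal [15] treat a modified backtracking rule, where only countably many update maps occur. Accumulators take a continuum of values, so that argument does not apply.

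Methods with an internal state start on a null subset of their state space. For momentum and schedule-free methods, this difficulty has been handled by a one-time perturbation [5, 17]. We leave the algorithm and its initialization unchanged. Results for stochastic adaptive methods [7, 19] use noise in the unstable directions. Besançon and Le [3] construct non-convergent AdaGrad trajectories, whereas our trapped trajectories converge.

**Comparison of techniques.** The upper bound is a dimension count in the joint space of iterates and accumulators. The lower bound is harder, for three reasons. The update rule is unspecified. Each step is nearly the identity. And a single scalar function must make $k$ equations hold identically on an open set.

We measure memory by a Hankel rank, as in realization theory [10]. We then steer one trajectory so that perturbations of its initial point are stored in the accumulators and later cancel its unstable displacement. Finally, a Cartan–Kähler argument [4] makes this first-order cancellation exact.

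## 2 Setup and preliminaries

### 2.1 Setup

Let $f:\mathbb R^d\to\mathbb R$ be $C^2$. We call $f$ *$L$-smooth* if $\|\nabla^2f\|\le L$ everywhere. The *index* of a critical point is the number of negative eigenvalues of its Hessian. A *strict saddle* is a critical point of index at least one.

A critical point is *nondegenerate* if its Hessian is invertible. It is *Morse–Bott* if the nearby critical points form a manifold whose tangent space is the kernel of the Hessian.

### 2.2 Algorithm and problem

An *accumulator method* has an open state space $\mathcal S\subseteq\mathbb R^m$, a fixed initial state $S_0\in\mathcal S$, and the update

$$
x_{t+1}=x_t-D(S_t,g_t),\qquad S_{t+1}=\Psi(S_t,g_t),\qquad g_t=\nabla f(x_t). \tag{ACC}
$$

The maps $D:\mathcal S\times\mathbb R^d\to\mathbb R^d$ and $\Psi:\mathcal S\times\mathbb R^d\to\mathcal S$ are real-analytic, and for all $S$,

$$
\Psi(S,0)=S,\qquad D(S,0)=0,\qquad \Gamma(S):=\partial_gD(S,0)\ \text{ is symmetric positive definite}.
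$$

The main examples follow, with parameters $\eta,\delta_0>0$.

- **Block AdaGrad.** Split the coordinates into $m$ blocks, set $v_0^j=\delta_0^2$, and update
$$
v^j_{t+1}=v^j_t+\|g^j_t\|^2,\qquad x^j_{t+1}=x^j_t-\eta\,g_t^j\big/\sqrt{v^j_{t+1}}.
$$
The norm version has $m=1$, and the diagonal version has $m=d$.
- **Full-matrix AdaGrad.** Set $S_0=\delta_0^2I$ and $S_{t+1}=S_t+g_tg_t^\top$. The step is $\eta S_{t+1}^{-1/2}g_t$.
- **Shampoo.** Here $x_t$ and $g_t$ are matrices with $d$ entries. Starting from $\delta_0^2I$, the matrices $S'$ and $S''$ accumulate $g_tg_t^\top$ and $g_t^\top g_t$. The step is $\eta(S'_{t+1})^{-1/4}g_t(S''_{t+1})^{-1/4}$.

A critical point $x_*$ *captures* $x_0$ if $(x_t,S_t)\to(x_*,S_*)$ for some $S_*\in\mathcal S$. A method *avoids* a family of saddles if the initial points they capture form a Lebesgue null set.

A method may store numbers that it never uses, so we also need an intrinsic measure of memory.

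**Definition 1.** Feed arbitrary vectors $g_0,\dots,g_{2N-1}$ to the method, and write $D_t=D(S_t,g_t)$. The *memory rank* $r$ is the largest rank, over all $N$ and all inputs, of
$$
\frac{\partial(D_N,\dots,D_{2N-1})}{\partial(g_0,\dots,g_{N-1})}.
$$

This derivative factors through $S_N$, so $r\le m$. Also, $r=0$ exactly when each step is a function of the current gradient alone.

### 2.3 Technical preliminaries

**Linearization.** Let $F(x,S)$ be the joint update in (ACC). Write
$$
A=\partial_gD,\qquad B=\partial_g\Psi,\qquad C=\partial_SD,\qquad E=\partial_S\Psi .
$$
With $H_t=\nabla^2f(x_t)$, perturbations evolve by

$$
\delta x_{t+1}=\delta x_t-A_t\delta g_t-C_t\delta S_t,\qquad
\delta S_{t+1}=E_t\delta S_t+B_t\delta g_t,\qquad
\delta g_t=H_t\delta x_t. \tag{1}
$$

If $E$ is invertible, then
$$
\det F'=\det E\cdot\det\big(I-(A-CE^{-1}B)H\big). \tag{2}
$$
A method has *short steps at level $L$* if, along every input sequence, $E$ is invertible and $L\|A-CE^{-1}B\|<1$. For gradient descent with step-size $\eta$, this is the condition $\eta L<1$.

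**Maximal rank.** Suppose a smooth family of matrices has locally maximal rank at $\Lambda$. Then every first-order variation satisfies
$$
\delta\Lambda(\ker\Lambda)\subseteq\operatorname{im}\Lambda. \tag{3}
$$
Otherwise, in suitable bases, a minor of the next size would have nonzero derivative.

**Cauchy–Kovalevskaya theorem.** If $\mathcal V$ is analytic, the system $\partial_jZ=\mathcal V(Z,\partial_1Z,\dots,\partial_{j-1}Z)$ with analytic data on $\{s_j=0\}\subset\mathbb R^j$ has a local analytic solution.

## 3 Analysis and results

The analysis has three parts:

- We compute the memory of the standard methods.
- We describe the joint dynamics near a critical point.
- We prove matching bounds on the set of captured initial points.

All proofs are in the appendices.

### 3.1 Memory and stabilization of the preconditioner

**Proposition 1.** *Let $\eta,\delta_0>0$.*

1. *Block AdaGrad has $r=m$. It has short steps at level $L$ whenever $\eta L<\delta_0$.*
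2. *On a $C^2$ objective, the accumulators of block AdaGrad converge along every bounded trajectory.*
3. *Full-matrix AdaGrad and Shampoo have $r\ge d$.*

Part 2 is the stabilization argument of [1], applied to blocks. It shows that, for block AdaGrad, capture by $x_*$ simply means $x_t\to x_*$.

### 3.2 Local structure of the dynamics

A critical point $x_*$ gives an $m$-dimensional family $\{x_*\}\times\mathcal S$ of fixed points of $F$. These neutral directions account for the lost codimension.

**Proposition 2.** *Let $x_*$ be a critical point of index $k\ge0$, let $S_*\in\mathcal S$, and put $z_*=(x_*,S_*)$.*

1. *The points whose forward orbits stay in a small neighborhood of $z_*$ lie on a Lipschitz graph of dimension at most $d+m-k$.*
2. *Suppose also that $f$ is analytic near $x_*$, that $x_*$ is Morse–Bott, and that $\|\Gamma(S_*)\|\|\nabla^2f(x_*)\|<1$. Let $\mathcal F$ be the local manifold of pairs (critical point, state), and let $E^s$ be the contracting subspace of $F'(z_*)$. There is an analytic embedding $w(s,\nu)$, defined near $(0,z_*)\in E^s\times\mathcal F$, with the following properties.*
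   - *It satisfies $w(0,\nu)=\nu$, and $\partial_sw(0,z_*)$ is the inclusion of $E^s$.*
   - *The orbit of $w(s,\nu)$ converges to $\nu$ and depends continuously on $(s,\nu)$, uniformly in time.*
   - *The image $W$ is connected, has codimension $k$, and contains every orbit that stays sufficiently near $z_*$.*

### 3.3 The saddle points that adaptive methods avoid

**Theorem 1 (Avoidance).** *Let an accumulator method with $m$ accumulators have short steps at level $L$, and let $f$ be $C^2$ and $L$-smooth. The initial points captured by saddles of index at least $k$ form a set of Hausdorff dimension at most $d-k+m$. In particular, the method avoids all saddles of index greater than $m$.*

The saddles may be degenerate and non-isolated. Our main theorem shows that the loss of dimensions occurs for every method that uses its memory.

**Theorem 2 (Capture).** *Let an accumulator method have memory rank $r$, and let $1\le k\le d-1$ and $L>0$. There is an $L$-smooth $C^\infty$ objective with a nondegenerate saddle $x_*$ of index $k$ that captures an analytic submanifold of initial points of dimension*
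$$
\min\{d,\ d-k+r\}.
$$
*In particular, $x_*$ captures a nonempty open set if $k\le r$. The support of the objective and these trajectories lie in the open unit ball around $x_*$.*

When $r=m$, the two theorems give the exact worst-case dimension. The objective can be made coercive by adding a weak confining term that vanishes on the ball.

To see the mechanism, follow a perturbation $\xi$ of the initial point. It reaches the $k$ unstable coordinates of the saddle by two routes, one through the position and one through the accumulators. The total effect has the form
$$
(P'+\Lambda)\xi .
$$
The position part $P'$ has rank $k$. We arrange for the memory part $\Lambda$ to have rank at least $\min\{k,r\}$, although it may be tiny.

Between writing to memory and reading from it, the trajectory crosses a region where the gradient almost vanishes. There, many small Hessians can turn $P'$ into any rank-$k$ matrix while leaving $\Lambda$ almost unchanged. We choose $P'$ to cancel $\Lambda$.

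To make the cancellation exact, we treat the gradients at certain steps as unknown functions of the initial point. They must lead to the stable manifold. They must also be gradients of a function, which means that certain closed two-forms vanish. The following case of the Cartan–Kähler theorem solves both conditions together.

**Proposition 3.** *Near a point $z\in\mathbb R^q$, let $\Phi$ be an analytic map to $\mathbb R^k$ with $\Phi(z)=0$, and let $(\omega_t)_{t\in\mathcal I}$ be finitely many closed analytic two-forms. Suppose that the vectors $w_1,\dots,w_p$ satisfy $d\Phi(w_i)=0$ and $\omega_t(w_i,w_j)=0$ at $z$. Suppose also that the covectors*
$$
d\Phi^1,\dots,d\Phi^k,\qquad \omega_t(w_i,\cdot)\quad(t\in\mathcal I,\ i<p)
$$
*are linearly independent at $z$. Then there is an analytic germ $Z:(\mathbb R^p,0)\to(\mathbb R^q,z)$ with $\partial_iZ(0)=w_i$, $\Phi\circ Z=0$, and $Z^*\omega_t=0$ for all $t$.*

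Combining Theorems 1 and 2 with Proposition 1 classifies the standard methods.

**Corollary 1.** *Let $1\le k\le d-1$ and $0<L<\delta_0/\eta$. AdaGrad with $m$ blocks avoids the index-$k$ saddles of every $L$-smooth $C^2$ objective if and only if $k>m$. Diagonal AdaGrad, full-matrix AdaGrad and Shampoo have this property for no such $k$.*

**Corollary 2.** *Let $d\ge2$ and $L>0$.*

1. *If an accumulator method avoids the strict saddles of every $L$-smooth $C^\infty$ objective, then its step is a function of the current gradient alone.*
2. *Given countably many accumulator methods with $r\ge1$, there is one bounded, $L$-smooth, $C^\infty$ objective on which each of them converges to a nondegenerate strict saddle from a nonempty open set.*

Part 1 is Theorem 2 with $k=1$. For Part 2, translate the objectives of Theorem 2 into disjoint unit balls and add them. They are uniformly bounded because they are $L$-smooth and supported in unit balls.

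The objectives of Theorem 2 are assembled with cutoff functions. Analytic objectives allow stronger conclusions.

**Theorem 3 (Analytic objectives).** *Run AdaGrad with $m$ blocks on a real-analytic $f:\mathbb R^d\to\mathbb R$.*

1. *For all $\eta,\delta_0>0$, and without any global bound on the Hessian, it avoids all saddles of index greater than $m$.*
2. *If $f$ is $L$-smooth and $\eta L<\delta_0$, it also avoids all Morse–Bott saddles of index $m$.*

Thus, at a nondegenerate saddle of index $m\le d-1$, capture from an open set is possible for $C^\infty$ objectives. With short steps it is impossible for analytic ones.

*Remark 1 (Over-parameterization pays for memory).* Let $f(U)=\varphi(UU^\top)$, where $\varphi$ is convex and analytic on symmetric $n\times n$ matrices and $U$ has at least $n+m$ columns. We use the standard rank-deficiency argument [12].

At a critical point, $\nabla\varphi(UU^\top)U=0$. If $\nabla\varphi(UU^\top)\succeq0$, then $U$ is a global minimizer. Otherwise $\nabla\varphi(UU^\top)$ has an eigenvector $u$ with negative eigenvalue, and $\operatorname{rank}U\le n-1$. The Hessian of $f$ is then negative definite on $\{uv^\top:Uv=0\}$, so the index is at least $m+1$.

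Theorem 3 now applies at every learning rate. From almost every initial point, if AdaGrad with $m$ blocks converges, its limit is a global minimizer.

### 3.4 Comparison with related results

Theorem 2 of [1] asserts avoidance for the norm, diagonal and full-matrix versions, with $\eta=1$ and a suitably large $\delta_0\ge L$. Our Theorem 2 gives counterexamples for every ratio $\delta_0/L$. Corollary 2 gives a single counterexample for all three versions and all rational $\delta_0$. So requiring $\delta_0$ to exceed a threshold that depends on $f$ does not help either. The stabilization result of [1] is unaffected.

Gradient descent can also send an open set to a saddle when its step-size is the reciprocal of a Hessian eigenvalue [15, Remark 6]. In that example a single step is singular. Our examples exist under the short-step condition, where every step is locally invertible on the joint space. The initial points keep their full dimension, but part of it is carried by the accumulators.

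## 4 Concluding remarks

For accumulator methods without redundant memory, worst-case saddle avoidance with short steps is decided by comparing two integers: the index of the saddle and the size of the memory. Scalar and layer-wise adaptation keep a guarantee at saddles of high index. Coordinate-wise adaptation keeps none at indices $1,\dots,d-1$.

These are worst-case statements. Our objectives are built for the method, and the captured open sets may be small. We do not treat stochastic gradients, decaying memory as in Adam, or non-analytic rules as in AMSGrad. For analytic objectives, we leave open the indices $k<m$, as well as saddles of index $m$ that are not Morse–Bott.

## A Proof of Proposition 1

**Part 1.** The matrix $\partial D_1/\partial g_0$ is block diagonal, with blocks $-\eta\,g_1^j(g_0^j)^\top/(v_2^j)^{3/2}$. It has rank $m$ when all blocks of $g_0$ and $g_1$ are nonzero.

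We have $E=I$ and $D(S,g)=\Gamma(\Psi(S,g))g$. The chain rule gives $A-CE^{-1}B=\Gamma(\Psi(S,g))$, whose norm is at most $\eta/\delta_0$ along every input sequence.

**Part 2.** Let $L'$ bound the Hessian on a ball containing the trajectory, and put $\gamma_t^j=\eta/\sqrt{v_{t+1}^j}$. Then
$$
f(x_{t+1})-f(x_t)\le-\sum_j\gamma_t^j\big(1-L'\gamma_t^j/2\big)\|g_t^j\|^2 .
$$
Blocks with bounded accumulators contribute absolutely summable terms. If $v_t^j\to\infty$, the contribution of block $j$ is eventually at most
$$
-\tfrac12\gamma_t^j\|g_t^j\|^2\le-\tfrac\eta2\Big(\sqrt{v_{t+1}^j}-\sqrt{v_t^j}\Big).
$$
This would force $f(x_t)\to-\infty$ on a bounded set. So all accumulators are bounded, and they converge by monotonicity.

**Part 3.** For full-matrix AdaGrad, take $g_0=g_1=\tau e$ with $\|e\|=1$. Then
$$
\partial D_1/\partial g_0=-\frac{\eta\tau^2}{2\delta_0^3}(I+ee^\top)+O(\tau^4),
$$
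which has rank $d$ for small $\tau\ne0$.

For Shampoo on $d_1\times d_2$ matrices, let $e_1,\dots,e_d$ be the matrix units. Use $\tau e_1,\dots,\tau e_d$ as both the past and the future inputs. For symmetric $U',U''$, define $\Pi(U',U'')=(U'e_i+e_iU'')_{i\le d}$. The matrix in Definition 1 equals
$$
-\frac{\eta\tau^2}{2\delta_0^3}\,\Pi\Pi^*+O(\tau^4).
$$
The kernel of $\Pi$ is spanned by $(I,-I)$. Hence $r\ge d_1(d_1+1)/2+d_2(d_2+1)/2-1\ge d_1d_2=d$. ∎

## B Proof of Proposition 2

Both parts are standard; see [9, 11]. With $H_*=\nabla^2f(x_*)$,
$$
F'(z_*)=\begin{pmatrix}I-\Gamma(S_*)H_*&0\\ BH_*&I\end{pmatrix}.
$$
The matrix $\Gamma H_*$ is similar to $\Gamma^{1/2}H_*\Gamma^{1/2}$, which has the inertia of $H_*$. So $F'(z_*)$ has $k$ real eigenvalues greater than one.

**Part 1.** Split the space into the expanding subspace $E^u$, of dimension at least $k$, and its invariant complement $E^{cs}$. Use adapted norms and a neighborhood on which $F-F'(z_*)$ has small Lipschitz constant.

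Take two orbits that stay in this neighborhood. Suppose the $E^u$-component of their difference is larger than its $E^{cs}$-component. This inequality then persists, and the $E^u$-component grows geometrically, which is impossible. Therefore the points whose orbits stay in the neighborhood form a $1$-Lipschitz graph over a subset of $E^{cs}$.

**Part 2.** The critical manifold is analytic, since it is locally the regular zero set of the projection of $\nabla f$ onto $\operatorname{im}H_*$. The eigenvalue $1$ of $F'(z_*)$ has algebraic multiplicity $\dim\mathcal F$, and no other eigenvalue has modulus one.

Choose analytic coordinates centered at $z_*$ in which $\mathcal F$ is a linear subspace. Write $F(z)=F'(0)z+\rho(z)$. Then $\rho$ vanishes on $\mathcal F$, and $\rho'(0)=0$.

Fix $\tau<1$ larger than the spectral radius on $E^s$. On the Banach space of sequences with $\sup_t\tau^{-t}\|\zeta_t\|<\infty$, consider the equations
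$$
\zeta_{t+1}=F'(0)\zeta_t+\rho(\nu+\zeta_t),\qquad \zeta_0^s=s.
$$
They are analytic in $(\zeta,s,\nu)$, because $\rho$ extends holomorphically with $\|\rho(\nu+\zeta)\|=O(\|\zeta\|)$. Their linearization in $\zeta$ at the origin is invertible: solve the contracting component forward in time and the others backward.

The analytic implicit function theorem gives a solution $\zeta(s,\nu)$. Put $w(s,\nu)=\nu+\zeta_0(s,\nu)$. The first two properties follow from the construction. The image $W$ is a graph over a neighborhood of $0$ in $E^{cs}$. By the uniqueness in Part 1, it contains every orbit that stays sufficiently near $z_*$. ∎

## C Proof of Theorem 1

By (2), the map $\Theta_t(x_0)=F^t(x_0,S_0)$ is a $C^1$ immersion. It is therefore locally bi-Lipschitz onto its image.

Consider all pairs $(x_*,S_*)$ with $x_*$ of index at least $k$. By Lindelöf's lemma, countably many of the neighborhoods from Proposition 2(1) cover them. Let $W_1,W_2,\dots$ be the corresponding Lipschitz graphs.

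A captured orbit eventually stays in one of these neighborhoods. So its initial point lies in $\bigcup_{t,i}\Theta_t^{-1}(W_i)$. This is a countable union of sets of Hausdorff dimension at most $d+m-k$. ∎

## D Proof of Proposition 3

We construct $Z$ on $\mathbb R^j$ by induction on $j$, starting from the point $z$.

Suppose $Z$ is given on $\mathbb R^{j-1}$. For $(z',w_1',\dots,w_{j-1}')$ near $(z,w_1,\dots,w_{j-1})$, consider the covectors $d\Phi(z')$ and $\omega_t(z')(w_i',\cdot)$ with $t\in\mathcal I$ and $i<j$. They are independent. Hence the orthogonal projection $\mathcal V$ of $w_j$ onto their common kernel is analytic in $(z',w'_1,\dots,w'_{j-1})$. At the base point, $\mathcal V=w_j$.

Extend $Z$ by solving $\partial_jZ=\mathcal V(Z,\partial_1Z,\dots,\partial_{j-1}Z)$ with the Cauchy–Kovalevskaya theorem. Then $\partial_j(\Phi\circ Z)=0$, so $\Phi\circ Z=0$.

The form $\beta=Z^*\omega_t$ is closed and satisfies $\beta(\partial_j,\cdot)=0$. By Cartan's formula, its coefficients do not depend on $s_j$. They vanish on $\{s_j=0\}$ by the induction hypothesis, so $\beta=0$. ∎

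## E Proof of Theorem 2

Write $x=(y,x^\perp)\in\mathbb R\times\mathbb R^{d-1}$, and let $e$ be the first coordinate vector. Fix an $N$ that attains the rank in Definition 1. Constants in $O(\cdot)$ and $\asymp$ depend only on the method and on $N$. We choose a small $\mu>0$, then $a>0$ with $a/\mu$ small, and finally a large integer $n$.

Near $(S_0,0)$ we have $D=\Gamma(S)g+O(\|g\|^2)$, and
$$
\Psi-S,\quad E-I,\quad C,\quad A-\Gamma(S)\quad\text{are all }O(\|g\|). \tag{E.1}
$$

Fix a smooth cutoff $\chi$ that is supported in the open unit ball and equals one on the ball of radius $1/2$. The product rule gives the following fact, uniformly in the radius $\varrho$.

**Patching rule.** If $\psi$ and $\nabla\psi$ vanish at $\bar x$, and $\nabla^2\psi=O(\mu)$ on the ball of radius $\varrho$ around $\bar x$, then $\chi((x-\bar x)/\varrho)\psi(x)$ has Hessian $O(\mu)$.

### E.1 A reference trajectory

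Put $\theta=1-\mu$. Starting from $(0,S_0)$, feed the method the following vectors $\bar g_t$, in order:

1. a *write window* of $N$ vectors, each within distance $\mu a$ of $ae$;
2. a *descending ramp* $a\theta e,\dots,a\theta^ne$;
3. an *ascending ramp* $a\theta^ne,\dots,a\theta e$;
4. a *read window* of $N$ vectors, each within distance $\mu a$ of $ae$.

Call the resulting points $\bar z_t=(\bar x_t,\bar S_t)$. The ramps meet at time $b=N+n$, and the four stages end at time $T=2N+2n$. Set $y_*=\bar y_T-a/\mu$, and continue with $\bar g_t=\mu(\bar y_t-y_*)e$ for $t\ge T$.

Let $\alpha_t=a$ in the windows and $\alpha_t=\langle\bar g_t,e\rangle$ elsewhere. While the state is near $S_0$,
$$
\bar y_t-\bar y_{t+1}\asymp\alpha_t,\qquad \|\bar x_{t+1}-\bar x_t\|=O(\alpha_t),\qquad|\alpha_{t+1}-\alpha_t|=O(\mu\alpha_t). \tag{E.2}
$$
For $t\ge T$ we also have $\alpha_t-\alpha_{t+1}\asymp\mu\alpha_t$. Thus $\sum_t\alpha_t=O(a/\mu)$, uniformly in $n$.

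If $a/\mu$ is small, (E.1) and induction keep the state near $S_0$. The points $\bar x_t$ are then distinct. The sequence $\bar z_t$ converges to some $z_*=(x_*,S_*)$, and all $\bar x_t$ lie within distance $1/4$ of $x_*$.

**Choice of the windows.** As $n\to\infty$, the action of each ramp on the state converges uniformly on a complex neighborhood of $(S,a)=(S_0,0)$. Indeed, increasing $n$ inserts a map within $O(|a|\theta^n)$ of the identity, and the compositions are uniformly Lipschitz by (E.1). The limits are analytic, and they equal the identity at $a=0$.

Take an $r\times r$ minor in Definition 1 that is not identically zero. By analyticity, it is not identically zero near the zero input. Insert the two limiting ramps between its past and future inputs. This gives an analytic function of $a$ and the $2N$ window vectors, which agrees with the original minor at $a=0$. It is therefore nonzero on a dense subset of a neighborhood of the origin.

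Our constraints on $a$ and the windows define a nonempty open subset of this neighborhood. We fix a choice in it at which the minor is nonzero.

In the limit $n\to\infty$, define two objects by perturbing one input while holding all other gradients fixed:

- $V\subseteq\mathbb R^m$ is the image of the derivative of $S_b$ with respect to the write window.
- $\mathcal O$ is the derivative of the $N$ steps of the read window with respect to $S_b$.

Our choice ensures that
$$
\operatorname{rank}\mathcal O|_V\ge r. \tag{E.3}
$$

### E.2 A reference objective and its saddle

By (E.2), smooth interpolation gives a function $h$ with $h'(\bar y_t)=\alpha_t$ for all $t$, with $h''=O(\mu)$, and with $h'(y)=\mu(y-y_*)$ for $y\le\bar y_T$. To $h(y)$ add, at each window point, the term
$$
\chi\big((x-\bar x_t)/\varrho\big)\,\langle\bar g_t-ae,\ x-\bar x_t\rangle .
$$
Here $\varrho\asymp a$ is small enough that the supports are disjoint and contain no other reference point. The result has Hessian $O(\mu)$, and its gradient at every $\bar x_t$ is $\bar g_t$.

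Near $x_*$, this objective equals $\mu(y-y_*)^2/2$ up to a constant. By Proposition 2(2), the reference orbit eventually lies on the analytic curve $s\mapsto w(s,z_*)$. The position component of the tangent to this curve is parallel to $\Gamma(S_*)e$. Hence $\bar x_t^\perp=c(\bar y_t)$ for large $t$, where $c$ is analytic and $c'(y_*)=O(1)$.

Put $u=x^\perp-c(y)$. Using the patching rule in a sufficiently small ball around $x_*$, add
$$
\frac\mu2\Big(-\sum_{i\le k}u_i^2+\sum_{k<i\le d-1}u_i^2\Big).
$$
This changes no reference gradient, because $u=0$ at all reference points in the ball. Call the resulting objective $f_0$. It has Hessian $O(\mu)$, is analytic near $x_*$, and has a nondegenerate saddle of index $k$ there.

Apply Proposition 2(2) to $f_0$, and write its manifold locally as $W=\{\phi=0\}$, with $\phi$ analytic and $\mathbb R^k$-valued. The tangent space at $z_*$ contains $\{0\}\times\mathbb R^m$. So we may normalize $d\phi(z_*)=(P_*,0)$, where $P_*$ has orthonormal rows. Choose $T'>T$ so large that $\bar z_{T'}\in W$ and
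$$
\|d\phi(\bar z_{T'})-(P_*,0)\|\le1/n. \tag{E.4}
$$

### E.3 Cancellation to first order

We now regard the Hessians $H_t$, for $t<T'$, as free symmetric matrices in (1). They will be realized in Section E.4. All are zero unless specified otherwise. Define:

- $J_t$, the map $\xi\mapsto\delta x_t$ when $(\delta x_0,\delta S_0)=(\xi,0)$;
- $M$, the map $\xi\mapsto d\phi(\bar z_{T'})\,\delta z_{T'}$;
- $\Omega_t$, the effect on $d\phi(\bar z_{T'})\,\delta z_{T'}$ of adding a vector $\kappa_t$ to $\delta g_t$.

Varying the Hessians gives
$$
\delta M=\sum_t\Omega_t\,\delta H_t\,J_t. \tag{E.5}
$$

**The limit $n\to\infty$.** Let $(P_t,Q_t)$ be the pullback of $d\phi(\bar z_{T'})$ to time $t$. Then $\Omega_t=-P_{t+1}A_t+Q_{t+1}B_t$. When $H_t=0$,
$$
P_t=P_{t+1},\qquad Q_t=Q_{t+1}E_t-P_{t+1}C_t .
$$
So, with all Hessians zero, (E.1) and (E.4) give $P_t=P_*+O(1/n)$ and $Q_t=O(a/\mu+1/n)$.

Pass to a subsequence of $n$ along which $(P_{T+1},Q_{T+1})$ converges. The coefficients of (1) in the windows and at time $T$ also converge. So do the transfer matrices of the ramps, by (E.1) and geometric summability. We work first with this limiting linear system.

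Let $\bar\Gamma$ and $\bar B$ be the values of $\Gamma$ and $B$ at $(\lim_n\bar S_b,0)$, and put $K=\bar B\bar\Gamma^{-1}$. Allow nonzero Hessians at the *write times* $0,\dots,N-1$ and the *read times* $T-N,\dots,T$. At time $b$, write
$$
(\delta x_b,\delta S_b)=(X\xi,Y\xi),\qquad (P_b,Q_b)=(P,R).
$$
The pair $(X,Y)$ depends only on the write Hessians, and $(P,R)$ only on the read Hessians.

With zero Hessians, $X=I$, and $J_t=I$ at the write times. If $a/\mu$ is small, then $P-RK$ has rank $k$, and so does $\Omega_t$ at each read time. We restrict the write and read Hessians to open balls around zero, of radius less than $\mu$, on which these matrices keep full rank and $\det X>0$.

**Reading.** Choose the read Hessians to maximize the rank of $R|_V$. We claim that
$$
\operatorname{rank}R|_V\ge\min\{k,r\}. \tag{E.6}
$$
Suppose not. Then there is $\lambda\ne0$ with $\lambda^\top R|_V=0$. By (E.3), there is also $v\in V$ with $Rv=0$ and $\mathcal Ov\ne0$.

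Propagate $(\delta x_b,\delta S_b)=(0,v)$ by (1). Property (3) gives $\lambda^\top\Omega_t\,\delta H\,\delta x_t=0$ for every read time $t$ and every symmetric $\delta H$. Since $\Omega_t^\top\lambda\ne0$, we get $\delta x_t=0$ at all read times.

Thus $\delta g_t=0$ from time $b$ to time $T$, and the variations $\delta x_t-\delta x_{t+1}$ of all steps in the read window vanish. This says that $\mathcal Ov=0$, a contradiction.

**Writing.** With $R$ now fixed, choose the write Hessians to maximize the rank of the $k\times d$ matrix
$$
\Lambda=R(Y+KX).
$$
Let $\mathcal Z$ be the space of values of $R(\delta S_b+K\delta x_b)$ produced by arbitrary perturbations $\delta g_0,\dots,\delta g_{N-1}$ from zero initial data.

Since $k<d$, there is a nonzero $\xi\in\ker\Lambda$. The vectors $\kappa_t=\delta H_tJ_t\xi$ are arbitrary, because $J_t\xi\ne0$. Choosing them in order produces arbitrary $\delta g_0,\dots,\delta g_{N-1}$. So (3) gives $\mathcal Z\subseteq\operatorname{im}\Lambda$.

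The response to any initial perturbation $\xi'$ is the constant solution $(\xi',0)$ plus the response to its gradient perturbations. Hence $\Lambda\xi'-RK\xi'\in\mathcal Z$, and so $\operatorname{im}RK\subseteq\operatorname{im}\Lambda$. Together, these inclusions give $RV\subseteq\operatorname{im}\Lambda$. By (E.6),
$$
r':=\operatorname{rank}\Lambda\ge\min\{k,r\}.
$$

**Cancelling.** Place a fixed finite list of Hessians, each of norm less than $\mu$, on the last steps of the descending ramp. In the limit, each such step multiplies $\delta x$ by $I-\bar\Gamma H$ and preserves $\delta S+K\delta x$. If the product of these factors is $G$, then
$$
M=(P-RK)GX+\Lambda. \tag{E.7}
$$

Every $G$ with $\det G>0$ is such a product. To see this, conjugate by $\bar\Gamma^{1/2}$. The available factors then include all symmetric matrices near $I$, and their powers give all positive definite matrices. Products of positive definite matrices form a group. This group contains
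$$
U\Delta U^{-1}=(U\Delta U^\top)(UU^\top)^{-1}
$$
for every invertible $U$ and positive diagonal $\Delta$. It therefore has nonempty interior, and so it equals the connected group $GL^+(d)$. (See [2] for a stronger statement.)

Using the singular value decomposition of $\Lambda$, choose $M_*$ of rank $k-r'$ such that $P':=M_*-\Lambda$ has rank $k$. Since $k<d$, the group $GL^+(d)$ acts transitively on $k\times d$ matrices of rank $k$. So we can choose $G$ with $(P-RK)GX=P'$. Then (E.7) gives $M=M_*$.

We need one more feature of the list. Take a basis $U_1,\dots,U_{d(d+1)/2}$ of the symmetric matrices consisting of positive definite matrices. Choose the list so that its partial products pass through each $\bar\Gamma^{1/2}U_i^{-1/2}X^{-1}$ before ending at $G$. At each such visit, insert one step with zero Hessian. Call these steps *marked*, and let $\mathcal I$ be their set of times.

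A perturbation $\kappa$ at a marked step changes $\delta x$ by $-\bar\Gamma\kappa$ and preserves $\delta S+K\delta x$. At the $i$-th marked step, the limiting system therefore satisfies
$$
J_t=\bar\Gamma^{1/2}U_i^{-1/2},\qquad \Omega_t=-P'J_t^{-1}\bar\Gamma=-P'U_iJ_t^\top .
$$
This has two consequences.

- **(a)** The derivative of $M$ with respect to the marked Hessians is onto. Indeed, (E.5) becomes $-P'\sum_iU_i(J_t^\top\delta H_tJ_t)$, and products of two symmetric matrices span all $d\times d$ matrices.
- **(b)** The matrices $J_t$, $t\in\mathcal I$, are invertible. For each $\lambda\ne0$, the vectors $J_t^{-1}\Omega_t^\top\lambda$, $t\in\mathcal I$, span $\mathbb R^d$. Indeed, they equal $-U_iP'^\top\lambda$, and $P'^\top\lambda\ne0$.

**Return to finite $n$.** The matrix $M$ is a polynomial of bounded degree in the marked Hessians, and its coefficients converge along our subsequence. By (a) and the inverse function theorem, for large $n$ there are marked Hessians, tending to zero, for which $M=M_*$ exactly. Property (b) persists by compactness of the unit sphere of $\lambda$'s.

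Fix such an $n$. All chosen Hessians have norm less than $\mu$, and
$$
p:=\dim\ker M=d-k+r'\ge\min\{d,\ d-k+r\}.
$$

### E.4 Exact cancellation

For $t<T'$, let $q_t$ be the quadratic with value $f_0(\bar x_t)$, gradient $\bar g_t$ and Hessian $H_t$ at $\bar x_t$. Run the method up to time $T'$, using $g_t=\nabla q_t(x_t)$ at unmarked times and leaving $g_t$ free at marked times. All iterates and states are then analytic functions of $(x_0,(g_t)_{t\in\mathcal I})$ near the reference values. On this space, define
$$
\Phi=\phi(x_{T'},S_{T'}),\qquad \omega_t=\sum_{i=1}^d dg_t^i\wedge dx_t^i\quad(t\in\mathcal I).
$$
The forms $\omega_t$ are closed.

At the reference point, use the tangent coordinates $\xi=\delta x_0$ and $\kappa_t=\delta g_t-H_t\delta x_t$ for $t\in\mathcal I$. Then
$$
d\Phi=M\xi+\sum_{t\in\mathcal I}\Omega_t\kappa_t .
$$
Let $\xi_1,\dots,\xi_p$ be a basis of $\ker M$, and put $w_i=(\xi_i,0)$. Since $H_t$ is symmetric,
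$$
\omega_t(w_i,\cdot)=-\langle J_t\xi_i,\kappa_t\rangle .
$$
In particular, $d\Phi(w_i)=0$ and $\omega_t(w_i,w_j)=0$.

To check the independence condition of Proposition 3, take a linear relation among its covectors. The coefficients of $\kappa_t$ give
$$
\Omega_t^\top\lambda=J_t\zeta_t,\qquad \zeta_t\in\operatorname{span}\{\xi_1,\dots,\xi_{p-1}\},
$$
where $\lambda$ is the coefficient vector of $d\Phi$. This span is a proper subspace of $\mathbb R^d$, so (b) forces $\lambda=0$. Then every $\zeta_t=0$, and the relation is trivial.

Proposition 3 now provides an analytic family of runs, indexed by $s$ near $0\in\mathbb R^p$, that all end on $W$. Their initial points form a $p$-dimensional analytic submanifold.

**Realizing the gradients.** Fix $t\in\mathcal I$. Since $J_t$ is invertible, $s\mapsto x_t(s)$ is a local embedding. Complete $s$ to local coordinates $(s,\sigma)$ in which its image is $\{\sigma=0\}$.

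The covector $g_t(s)-\nabla q_t(x_t(s))$ is $O(\|s\|^2)$, because the vectors $w_i$ have $\kappa_t=0$. Its restriction to the image is closed, because $\omega_t$ pulls back to zero. So this covector has the form
$$
d\psi(s)+\langle\beta(s),d\sigma\rangle,\qquad \psi=O(\|s\|^3),\quad\beta=O(\|s\|^2).
$$
(In this paragraph the implied constants may depend on all earlier choices.) The function $\varphi_t=q_t+\psi(s)+\langle\beta(s),\sigma\rangle$ has gradient $g_t(s)$ at $x_t(s)$, and it agrees with $q_t$ to second order at $\bar x_t$. At unmarked times, put $\varphi_t=q_t$.

**Assembling the objective.** For each $t<T'$, add $\varphi_t-f_0$ to $f_0$ near $\bar x_t$ using the patching rule. Use disjoint balls that have positive distance from $\{\bar x_t:t\ge T'\}\cup\{x_*\}$. Then subtract the value at $x_*$ and multiply by $\chi(x-x_*)$.

The resulting $f$ is $C^\infty$, is supported in the open unit ball around $x_*$, and has Hessian $O(\mu)$. It is $L$-smooth if $\mu$ was chosen small enough.

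For small $s$, the actual run on $f$ from $x_0(s)$ agrees with the constructed run up to time $T'$. It therefore reaches $W$ near $\bar z_{T'}$. By Proposition 2(2), the subsequent orbit under $f_0$ stays uniformly close to the reference orbit, in a region where $\nabla f=\nabla f_0$. That orbit converges to a point of $\{x_*\}\times\mathcal S$. So $x_*$ captures $x_0(s)$ for all small $s$. If $p>\min\{d,d-k+r\}$, restrict to a submanifold of the stated dimension. ∎

## F Proof of Theorem 3

**Part 1.** The map $x_0\mapsto x_t$ is analytic and moves each point by at most $\eta t\sqrt m$. By Brouwer's theorem it is onto. By Sard's theorem, its Jacobian determinant is not identically zero, so it vanishes only on a closed null set.

Off this set, the map $\Theta_t$ of Appendix C is an immersion. Proposition 2(1) needs no step-size restriction. So the argument of Appendix C shows that the initial points captured by saddles of index greater than $m$ form a null set.

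**Part 2.** The map $F$ is injective on $\mathbb R^d\times[\delta_0^2,\infty)^m$. Indeed, given its value $(x',v')$, the equation $x'=x-\Gamma(v')\nabla f(x)$ determines $x$, since $L\|\Gamma(v')\|<1$. Then $x$ and $v'$ determine $v$.

Thus $\Theta_t$ is an injective analytic immersion. It is proper because $x_t-x_0$ is bounded. Its image $\Sigma_t$ is therefore a closed analytic submanifold of dimension $d$. By injectivity of $F$, the manifold $\Sigma_t$ contains no fixed point $(x,v)$ with $v\ne v_0$.

Suppose that Morse–Bott saddles of index $m$ capture a non-null set. Cover the limits of the captured orbits by countably many neighborhoods from Proposition 2(2). The associated manifolds $W$ are connected and analytic, and they have dimension $(d+m)-m=d$. For some $t$ and some such $W$, the intersection $\Sigma_t\cap W$ has positive $d$-dimensional measure.

This intersection is closed in $W$ and is locally defined by analytic equations. By the identity theorem, it is all of $W$. But $W$ contains the fixed points $(x_*,v)$ for all $v$ in an open set, and in particular some with $v\ne v_0$. This is a contradiction. ∎
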